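\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\gain}{\mathrm{Gain}}
\allowdisplaybreaks

\title{Contextual Bandits with Few Useful Arms:\\ Minimax Regret and the Price of Feature Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many contextual bandit problems a handful of arms is enough to serve every context, but the learner knows neither these arms nor the feature that decides among them. We consider $K$ arms, $D$ features and $T$ rounds, and compete with policies made of $S$ interval rules that involve at most $M$ distinct feature--arm pairs. Against an oblivious adversary, and once $T$ exceeds a polynomial in the other parameters, we prove that the minimax regret is
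$\tilde\Theta\big(\sqrt{T\min\{SK,\,M(S+DK)\}}\big)$.
For one feature, this gives the optimal regret $\tilde\Theta(\sqrt{r(S+K)T})$ of context-lumpable bandits with $r$ groups, where the previous bound was $\tilde O(\sqrt{r^3(S+K)T})$ \citep{lee2023}. Our upper bound needs neither lumpability nor stochastic rewards, and contexts may arrive in any order. For many features, the result shows that choosing the feature has a polynomial price, and that the benefit of having few useful arms disappears at $D\approx S/M$.
\end{abstract}

\section{Introduction}

A contextual bandit learner sees a context, picks one of $K$ arms, and is told the reward of that arm only. Suppose that it competes with policies that divide the contexts into $S$ regions and give each region its own arm. Then the minimax regret over $T$ rounds is $\tilde\Theta(\sqrt{SKT})$ \citep{auer2002}: in effect, every region has to try every arm.

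This product is pessimistic when the same few arms keep winning. A catalogue can be large even though a list of $M$ items contains a good choice for every user. One would like to find the list once and then search only the list in each region. \citet{lee2023} do so when $S$ i.i.d.\ contexts fall into $M$ groups with identical mean rewards. Their regret is $\tilde O(\sqrt{M^3(S+K)T})$, a factor $M$ above the natural lower bound. \citet{azizi2022} obtain $\tilde O(\sqrt{M(S+K)T})$ when $S$ tasks of equal length arrive one after another and the optimal arms of each task can be identified. In both works the learner knows which feature defines the regions. Having $D$ candidate features changes the $\sqrt{SKT}$ bound only by a logarithm, but it is not clear whether the savings from a short list survive. We therefore ask:
\begin{center}
\emph{How much regret can be saved when a few unknown arms serve all contexts?}
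\end{center}
We answer this up to logarithmic factors. Let $\mathcal R^*$ be the minimax regret against policies with $S$ interval rules and $M$ distinct feature--arm pairs, as defined in Section~\ref{sec:setup}. For polynomially long horizons,
\begin{align}
\mathcal R^*=\tilde\Theta\Big(\sqrt{T\min\{SK,\;M(S+DK)\}}\Big).\label{eq:main}
\end{align}
Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We give an algorithm with regret $\tilde O(\sqrt{M(S+DK)T})$ on every fixed sequence of contexts and rewards. It takes $\tilde O(DK)$ time per round and does not need to know $S$. The case $D=1$ closes the gap for context-lumpable bandits.
\item We prove a matching lower bound. The learner must pay separately for each of the $DK$ feature--arm pairs, even though every pull is observed together with all $D$ features.
\item The upper bound rests on two tools. The first is a boosting reduction: under bandit feedback, it is enough to recover a $1/\mathrm{polylog}$ fraction of the regret of an arbitrary base policy. The second is a pricing rule that lets many overlapping experiments share one pull per round, with no experiment affected by any later one.
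\end{itemize}

\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, and an interval is a set of consecutive integers. The letters $c,C$ denote positive universal constants whose values may change. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ suppress powers of $\log(2DKQT)$, where $Q$ is the number of values of a feature.

\section{Related Work}

\paragraph{Contexts that Share Good Arms.}
Bandits with latent groups of users were studied by \citet{maillard2014}, by \citet{pal2023} under conditions on the reward matrix, and by \citet{lee2023} without such conditions. These works use the fact that users in a group have the same or nearly the same rewards. We only assume that the competing policy uses few arms. \citet{herbster2021} treat adversarial rewards for users on a graph, with a bound in which $K$ multiplies a measure of the cut. Under full information, small pools of experts are well understood for switching \citep{bousquet2002}, for interleaved tasks \citep{abernethy2007}, and for both together \citep{herbster2020}. The saving there is logarithmic in $K$. Under bandit feedback, \citet{zheng2019} obtain a $T^{2/3}$ rate for switching with sparse losses. Without identifiability, the bound of \citet{azizi2022} has a term linear in the task length.

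\paragraph{Techniques.}
Testing a random sample of arms is standard when many arms are optimal \citep{zhu2020,deheide2021}. Paying for exploration out of realized gains appears in work on switching regret by \citet{qian2026} and \citet{zhang2026}. The latter also runs randomized searches for improvements over a main learner on dyadic intervals. Our cells are the geometric covering intervals of \citet{daniely2015}, our wealth update is a variant of Prod \citep{cesa2007}, and exponential prices come from online routing \citep{awerbuch1993}. Stacking learners that each improve on the previous one is familiar from online boosting \citep{beygelzimer2015} and from \citet{peng2023}. Under bandit feedback the weaker learners must also be played, and we have to control that cost. Our lower bound uses a sparse mixture, as in \citet{ingster1997}. It compares the mixture with one reference instance by a multiplicative change of measure on a good event. This device appears in \citet{degenne2019} and is used for worst-case regret bounds by \citet{ji2026}.

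\section{Problem Setup}\label{sec:setup}

There are $K\ge2$ arms. Before play begins, an adversary fixes contexts $x_t\in[Q]^D$ and reward vectors $r_t\in[0,1]^K$ for $t\in[T]$. In round $t$ the learner sees $x_t$, chooses $a_t\in[K]$, and observes $r_t(a_t)$.

A \emph{rule} is a tuple $(J,d,V,a)$ with intervals $J\subseteq[T]$ and $V\subseteq[Q]$, a feature $d\in[D]$, and an arm $a$. It prescribes arm $a$ on its \emph{scope} $\{t\in J:x_{t,d}\in V\}$. Its \emph{type} is the pair $(d,a)$. A sequence $u\in[K]^T$ is \emph{$(S,M)$-simple} if it is prescribed by at most $S$ rules, of at most $M$ distinct types, whose scopes partition $[T]$. The basic example is $u_t=f(x_{t,d})$, where $d$ is unknown and $f$ is a step function with $S$ pieces and $M$ distinct values. The intervals $J$ allow $f$ and $d$ to change over time. Define
\[
\regret(u)=\sum_{t=1}^T r_t(u_t)-\EE\sum_{t=1}^T r_t(a_t),
\qquad
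\mathcal R^*=\inf_{\mathrm{Alg}}\ \sup_{(x_t,r_t)_{t\le T}}\ \sup_{u\ (S,M)\text{-simple}}\regret(u).
\]
Upper bounds in this model extend by conditioning to random contexts and rewards that are drawn independently of the learner.

\section{Algorithms and Upper Bounds}\label{sec:upper}

Running Exp4 over all lists of $S$ rules gives $\mathcal R^*=\tilde O(\sqrt{SKT})$ (Lemma~\ref{lem:exp4}). Our main theorem supplies the other term of \eqref{eq:main}.

\begin{theorem}\label{thm:upper}
Run Algorithm~\ref{alg:boost} with input $M\le DK$. For every instance, every $S$, and every $(S,M)$-simple $u$,
\[
\regret(u)\le C\log^8(2DKQT)\,\sqrt{M(S+DK)T}.
\]
\end{theorem}

\paragraph{Preprocessing.} Let $\kappa=\lfloor\log_2Q\rfloor+1$. Replace each feature $x_{t,d}$ by the $\kappa$ features $\lfloor x_{t,d}/2^h\rfloor$, $0\le h<\kappa$. By Lemma~\ref{lem:dyadic}, each rule splits into at most $2\kappa$ \emph{point rules}, in which $V$ is a single value. This replaces $(D,S,M)$ by $(\kappa D,2\kappa S,\kappa M)$. In the rest of this section and in Appendix~\ref{app:upper}, all rules are point rules and $D,S,M$ have these new values. Set
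\[
N=DK,\qquad L=\lceil 8\ln(2NT)\rceil\ge12 .
\]

\paragraph{The Improvement Game.} Our subroutine plays a game of at most $n\le T$ rounds, where $n$ is known. The contexts are fixed in advance. So are the laws of independent random vectors $Y_t\in[-1,1]^K$, whose means are denoted $g_t$. After seeing $x_t$, the player chooses $q_t\in[0,1]^K$ with $\|q_t\|_1\le1$. With probability $q_t(a)$ it selects $a$ and observes $Y_t(a)$, and with the remaining probability it abstains. Its payoff is $\gain=\sum_t\langle q_t,g_t\rangle$. One should think of $g_t(a)$ as the advantage of arm $a$ over a base policy.

For each feature $d$ and value $v$, number the rounds with $x_{t,d}=v$ as $1,2,\dots$. For $h\ge0$ and $i\ge1$, the rounds numbered $i2^h,\dots,(i+1)2^h-1$ form a \emph{cell} $I$ of \emph{size} $m_I=2^h$. A cell exists once its first round occurs, and it may be cut short by the end of the game.

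A \emph{candidate} is a triple $(I,a,z)$ consisting of a cell, an arm, and a \emph{level} $z\in\{16L^2\cdot2^i:i\ge0\}$ with $z\le m_I$. Its type is $(d,a)$, where $d$ is the feature of $I$. It represents the guess that $a$ has total advantage at least $z$ on $I$. Candidates are ordered by the first rounds of their cells, with a fixed rule for ties, and earlier ones are called \emph{senior}. Algorithm~\ref{alg:scouts} launches a random subset of the candidates, which we call \emph{scouts}.

\begin{algorithm}[t]
\caption{Scouts with seniority prices}\label{alg:scouts}
\begin{algorithmic}[1]
\REQUIRE Horizon bound $n$, number of types $M$.
\STATE Set $\rho_0=\sqrt{M/(Nn)}$ and $\Lambda=80L^5n$. Give each type $e$ the \emph{capital} $\rho_e=\rho_0$.
\FOR{each round $t$}
\STATE Launch each candidate whose cell begins at $t$ independently with probability $\min\{1,\rho_ez\}$, where $e$ is its type and $z$ its level. Give it wealth $W=4$ and rate $\eta=L/z$.
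\STATE Set the load $y=0$.
\FOR{each unretired scout whose cell contains $t$, most senior first}
\STATE Quote it the price $p=e^{L(2y-1)}$. If $p<1$, give it the slot $[y,y+\eta W)$ and set $y\leftarrow y+\eta W$.
\ENDFOR
\STATE Let $q_t(a)$ be the total length of the slots of scouts with arm $a$.\label{line:q}
\STATE Draw $U_t$ uniformly from $[0,1)$. Select the arm of the scout whose slot contains $U_t$, or abstain if there is none.
\FOR{each scout $(I,a,z)$ that holds a slot}
\STATE Using its own price $p$, set $W\leftarrow\max\{4,\ W+\ind\{U_t\in\text{its slot}\}Y_t(a)-\eta Wp+8\eta\}$.
\STATE If $W\ge z/(2L^2)$, retire the scout and add $z/\Lambda$ to the capital of its type.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

An unretired scout has $\eta W<1/(2L)$, and slots are granted only while $y<1/2$. Hence all slots lie in $[0,1)$. The subroutine recovers a fraction of the advantage of any simple sequence.

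\begin{proposition}\label{prop:weak}
In the improvement game, Algorithm~\ref{alg:scouts} satisfies, for every $S$ and every $(S,M)$-simple $u$,
\[
\EE[\gain]\ \ge\ \frac1{8L^2}\sum_t g_t(u_t)-CL^3\sqrt{M(S+N)n}.
\]
\end{proposition}

Algorithm~\ref{alg:boost} stacks $16L^3$ copies of the subroutine, each treating the layers below it as the base policy. In each copy a round belongs to the cells of at most $NL^2$ candidates, so the time per round is $\tilde O(DK)$.

\begin{algorithm}[t]
\caption{Boosting under bandit feedback}\label{alg:boost}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$, number of types $M$.
\STATE Set $\alpha=1/(16L^2)$ and $H=16L^3$. Let $w$ be the distribution on $[H]$ with $w_i\propto(1+\alpha/2)^i$.
\STATE Let layer $i\in[H]$ be a copy of Algorithm~\ref{alg:scouts} with horizon bound $n_i=\min\{T,\lceil2w_iT\rceil+L\}$. After playing $n_i$ rounds it always abstains.
\FOR{$t=1,\dots,T$}
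\STATE Show $x_t$ to every layer $i$ and run it up to line~\ref{line:q}, obtaining $q^i_t$.
\STATE Let $\pi^0_t$ be uniform on $[K]$, and let $\pi^i_t=\frac12q^i_t+\big(1-\frac12\|q^i_t\|_1\big)\pi^{i-1}_t$ for $i\in[H]$.
\STATE Draw $i_t\sim w$. Restore all other layers to their states before this round.
\STATE Let layer $i_t$ select an arm or abstain, and toss a fair coin.
\IF{it selects an arm $a$ and the coin shows heads}
\STATE Play $a_t=a$ and give the layer the observation $r_t(a_t)$.
\ELSE
\STATE Play $a_t\sim\pi_t^{i_t-1}$. If the layer selected an arm, give it the observation $-r_t(a_t)$.
\ENDIF
\STATE Let layer $i_t$ finish its round.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The proof uses the obliviousness of the adversary twice. A layer must not influence the base policy that it tries to improve, and the decision to launch a scout must not influence the rewards on its cell.
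\end{remark}

\subsection{Proof Overview of Theorem~\ref{thm:upper}}

The full proof is in Appendix~\ref{app:upper}.

\paragraph{The Obstacle.} A natural plan is to find a good arm in some region and add it to a shared list. However, many arms may be good in that region and useless elsewhere, so the list can grow far beyond $M$. Earlier analyses control its size through lumpability, or by identifying all optimal arms of a task. Neither is available here. In addition, regions are interleaved in time and overlap across features, so the experiments on them compete for the same pulls.

\paragraph{Our Approach.} We never identify the list. Ignore logarithms for the moment. A scout of level $z$ costs about $m_I/z$ and earns about $z$ if its guess is right. Launching with probability $\rho_ez$ thus costs $\rho_e$ per round. A success raises $\rho_e$ by about $z/n$, and its earnings pay for all the extra exploration that follows. So it does no harm to reward an arm that is not on the list.

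For a type on the list, each cell with advantage $z<1/\rho_e$ multiplies $\rho_e$ by about $1+z^2/n$ in expectation. The cells that are missed therefore satisfy $\sum z^2\lesssim n$ for each type, apart from an advantage of about $1/\rho_0$ lost while waiting for the first success. Over $M$ types and $S$ cells, Cauchy--Schwarz bounds the missed advantage by $\sqrt{MSn}+M/\rho_0$. The initial capital costs $Nn\rho_0$, which explains the choice of $\rho_0$.

Prices handle the competition for pulls. Scouts pay them out of real gains, so high prices already imply a large $\gain$. A scout's price depends only on its seniors, and consequently its success is determined before its launch coin is examined.

These arguments recover only a $1/\mathrm{polylog}$ fraction of the advantage, which is why we boost. Each layer multiplies the regret by $1-\alpha$, up to an additive error, while the probability of playing it grows only by the factor $1+\alpha/2$. The poor lower layers are thus played rarely enough for their regret to be affordable.

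\section{Lower Bounds}\label{sec:lower}

The first lower bound is a direct sum of the classical construction of \citet{auer2002}. It holds for all $D$ and $Q$.

\begin{theorem}\label{thm:lower1}
If $2\le M\le\min\{S,K\}$ and $T\ge S$, then $\mathcal R^*\ge c\min\{T,\sqrt{M(S+K)T}\}$.
\end{theorem}

The second shows that the polynomial dependence on $D$ in Theorem~\ref{thm:upper} is necessary.

\begin{theorem}\label{thm:lower2}
Let $2\le M\le\min\{S,K\}$ and $D_0=\min\{D,\lfloor S/M\rfloor\}$. If $Q\ge D_0^2$ and $T\ge16MKD_0^4$, then
\[
\mathcal R^*\ge\frac{c\,\sqrt{MD_0KT}}{\ln(D_0K)} .
\]
\end{theorem}

Since $MD_0K\ge\min\{MDK,SK/2\}$, these theorems and the upper bounds of Section~\ref{sec:upper} prove \eqref{eq:main} whenever
\[
2\le M\le\min\{S,K\},\qquad Q\ge D_0^2,\qquad T\ge M(S+16KD_0^4).
\]

\subsection{Proof Overview of Theorem~\ref{thm:lower2}}

Take $D=D_0$ and consider one of about $M/2$ independent blocks of $n$ rounds. The features are independent and uniform on $D^2$ values. In the reference instance, arm $1$ beats all other arms by $\Delta/2$. In the alternative, a hidden arm has its mean shifted by $\pm\Delta$ on about $D$ random values of a hidden feature. Exploiting the shift gains about $\Delta n/D$.

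There are two ways to test an arm. The learner can concentrate $1/\Delta^2$ pulls on one value of one feature, but it must do so for about $D^2$ feature--value pairs before it meets a shifted one. A counting argument shows that the same pulls cannot be concentrated in many features at once. Alternatively, it can spread its pulls evenly. Then the random signs cancel, and again about $D^2/\Delta^2$ pulls are needed. Testing all arms therefore costs regret $KD^2/\Delta$ on the reference instance. Balancing this against $\Delta n/D$ gives $\sqrt{DKn}$ per block. Appendix~\ref{app:lower} makes this precise for arbitrary adaptive strategies.

\section{Consequences for a Single Feature}\label{sec:cons}

Consider contexts in $[S]$ and stochastic rewards in $[0,1]$ with means $\mu(x,a)$. Following \citet{lee2023}, call the instance \emph{$r$-lumpable} if there are at most $r$ distinct vectors $\mu(x,\cdot)$. Regret is measured against an optimal policy.

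\begin{corollary}\label{cor:lump}
For $2\le r\le\min\{S,K\}$ and $T\ge r(S+K)$, the minimax regret of $r$-lumpable bandits with i.i.d.\ contexts is $\tilde\Theta(\sqrt{r(S+K)T})$. The upper bound holds for any fixed sequence of contexts, and it needs only that some optimal policy uses at most $r$ arms.
\end{corollary}

\begin{proof}
An $r$-lumpable instance has an optimal policy $f$ with at most $r$ values. The sequence $u_t=f(x_t)$ is $(S,r)$-simple, so Theorem~\ref{thm:upper} applies with $D=1$ and $Q=S$. The lower bound is proved together with Theorem~\ref{thm:lower1} in Appendix~\ref{app:lower1}.
\end{proof}

Sub-Gaussian noise costs one more logarithmic factor: clip the rewards at $\pm C\sqrt{\log T}$, which moves each mean by at most $1/T$, and rescale.

\begin{corollary}\label{cor:other}
Suppose that users arrive in an arbitrary fixed order with arbitrary fixed rewards, and that the comparator uses at most $M$ arms.
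\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If the users are the vertices of a known tree, and the comparator gives each user one arm so that $\Psi$ edges join users with different arms, then regret $\tilde O(\sqrt{M(\Psi+K)T})$ is achievable.
\item If each user's comparator arm may change over time, with $S$ constant stretches in total over all users, then regret $\tilde O(\sqrt{M(S+K)T})$ is achievable.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), let the feature be the user's position in a depth-first order. Every subtree is an interval, so the comparator is a step function with at most $2\Psi+1$ pieces. For (b), let the feature be the user's index, so that each stretch is one rule. Apply Theorem~\ref{thm:upper}.
\end{proof}

Part (a) should be compared with the rate $\tilde O(\sqrt{K\Psi T})$ of \citet{herbster2021}. Part (b) is the bandit version of the problem of \citet{herbster2020}.

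\section{Conclusion}

We determined, up to logarithmic factors, the minimax regret of contextual bandits against interval policies that use few arms. With one feature, the numbers of regions and arms enter the squared regret additively. Each further candidate feature adds the cost of searching the arms again, until ignoring the structure becomes optimal. Our guarantee is in expectation, requires $M$ as input, and carries a large power of the logarithm. It remains open to remove these limitations and to find the exact dependence on $D$ for horizons below $MKD_0^4$.

\appendix

\section{Proofs of Theorems in Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:weak}}

The contexts are fixed, so the candidates form a fixed list $k=1,2,\dots$ in order of seniority. There are at most $L$ cell sizes and at most $L$ levels, and hence at most $NnL^2$ candidates. Let $z_k$ and $\lambda_k$ be the level and launch probability of $k$. We realize the launches with independent uniform variables $\xi_k$ on $[0,1]$, launching $k$ when $\xi_k\le\lambda_k$. Let $\rho_e(t)$ be the capital of type $e$ just before round $t$, and let $\rho_e(\infty)$ be its final value.

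The \emph{trial run} of $k$ is the trajectory that it would follow if launched. It is computed from the load of the launched senior scouts and from $(U_t,Y_t)_t$. It is defined for every candidate and equals the real trajectory when the candidate is launched. We use two filtrations:
\[
\mathcal F_t=\sigma\big((\xi_k)_k,\ (U_s,Y_s)_{s\le t}\big),\qquad
\mathcal H_k=\sigma\big((U_t,Y_t)_t,\ \xi_1,\dots,\xi_{k-1}\big).
\]
All prices and slots of round $t$, real or trial, are $\mathcal F_{t-1}$-measurable.

\begin{lemma}\label{lem:senior}
The probability $\lambda_k$ and the entire trial run of $k$ are $\mathcal H_k$-measurable.
\end{lemma}

\begin{proof}
Use induction on $k$. By hypothesis, $\mathcal H_k$ determines which seniors of $k$ are launched, together with their entire trajectories. These give the price and the left end of the slot of $k$ in every round, so with $(U_t,Y_t)_t$ they give its trial run. The probability $\lambda_k$ depends only on retirements before the cell of $k$ begins, and those are retirements of seniors.
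\end{proof}

\begin{lemma}\label{lem:step}
Suppose that the trial run of $(I,a,z)$ holds a slot in round $t$, with wealth $W$ and price $p$. Let $W^+$ be the updated wealth and let $g=g_t(a)$. Then
\begin{align}
\EE[W^+\mid\mathcal F_{t-1}]&\le W+\eta W(g-p)+16\eta,\label{eq:up}\\
\EE[1/W^+\mid\mathcal F_{t-1}]&\le e^{-\eta(g-2p)}/W.\label{eq:down}
\end{align}
\end{lemma}

\begin{proof}
We have $W\ge4$, $0<p<1$ and $\eta\le1/(16L)\le1/192$. Let $\chi$ indicate that $U_t$ lies in the slot. Given $\mathcal F_{t-1}$, it has mean $\eta W$ and is independent of $Y_t$. All expectations below are conditional on $\mathcal F_{t-1}$.

Since $W-\eta Wp+8\eta\ge\min\{W,8\}$, taking the maximum with $4$ matters only if $\chi=1$ and $W\le8$, and then it adds at most $1$. Its expected contribution is at most $8\eta$. This proves \eqref{eq:up}.

Next, $W^+\ge W(1+\zeta)$, where $\zeta=\chi Y_t(a)/W-\eta p+8\eta/W\ge-1/2$. We have
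\[
\EE\zeta=\eta(g-p)+\frac{8\eta}W,\qquad
2\EE\zeta^2\le6\Big(\frac\eta W+\eta^2p^2+\frac{64\eta^2}{W^2}\Big)\le\frac{8\eta}W+\eta p .
\]
The inequality $(1+\zeta)^{-1}\le1-\zeta+2\zeta^2$ now gives $\EE(1+\zeta)^{-1}\le1-\eta(g-2p)$, and \eqref{eq:down} follows.
\end{proof}

Let $\Phi$ be the sum of the payments $\eta Wp$ over all rounds and all scouts that hold a slot. Let $Z$ be the sum of the levels of the scouts that retire. Let $\bar p_t=e^{L(2y_t-1)}$, where $y_t$ is the final load of round $t$. Every price of round $t$, real or trial, is at most $\bar p_t$.

\begin{lemma}\label{lem:gain}
We have $\sum_t\bar p_t\le1+4L\Phi$ and
\[
\EE[\gain]\ge\EE\Big[\Phi+\frac Z{4L^2}\Big]-20L^3\sqrt{MNn}.
\]
\end{lemma}

\begin{proof}
A slot of length $q\le1/(2L)$ granted at price $p$ raises the price by $p(e^{2Lq}-1)\le4Lqp$. The price starts each round at $e^{-L}\le1/n$. Summing proves the first claim.

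Next, $\gain$ is the sum of $\eta Wg_t(a)$ over all slots. Sum \eqref{eq:up} over the same slots and take expectations. A scout starts with wealth $4$, ends with positive wealth, and ends with at least $z/(2L^2)$ if it retires. Also $4+16\eta m_I\le20Lm_I/z$, because $z\le m_I$. Therefore
\[
\EE[\gain]\ge\EE\Big[\Phi+\frac Z{2L^2}\Big]-\sum_{k=(I,a,z)}\EE[\lambda_k]\,\frac{20Lm_I}z .
\]
A value that occurs $n_v$ times has $\lfloor n_v/2^h\rfloor$ cells of size $2^h$. So the sizes of all cells of one feature sum to at most $Ln$. A candidate of type $e$ has $\lambda_k\le z\rho_e(\infty)$, and there are at most $L$ levels. The last sum is thus at most
\[
20L^3n\sum_e\EE\rho_e(\infty)=20L^3n\Big(N\rho_0+\frac{\EE Z}\Lambda\Big)=20L^3\sqrt{MNn}+\frac{\EE Z}{4L^2}.\qedhere
\]
\end{proof}

Put $\theta_s=2^s\rho_0$ and $s^*=\lceil\log_2(1/\rho_0)\rceil$. Then $\theta_{s^*}\ge1$ and $0\le s^*\le L-1$. Let $\mathcal W(e,t)$ be the set of candidates of type $e$ whose trial runs retire in round $t$ or earlier.

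\begin{lemma}\label{lem:good}
With probability at least $1-1/n$, both of the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The trial run of every candidate $(I,a,z)$ with $\sum_{t\in I}(g_t(a)-2\bar p_t)\ge z$ retires.
\item For every type $e$, every $0\le s<s^*$, and every round $t$ with $\rho_e(t+1)<2\theta_s$,
\[
\sum_{k\in\mathcal W(e,t)}\lambda_k\min\Big\{1,\frac{z_k}{\Lambda\theta_s}\Big\}\le3L .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix a candidate. Let $p_t$ be the price in its trial run and $W_{t+1}$ its wealth after round $t$. Consider
\[
X_t=\frac1{W_{t+1}}\exp\Big(\eta\sum_{s\in I,\,s\le t}(g_s(a)-2p_s)\Big),
\]
stopped at retirement. This is a nonnegative $(\mathcal F_t)$-supermartingale with initial value $1/4$. In rounds with a slot, that is \eqref{eq:down}. In the other rounds of $I$, the wealth is unchanged and $p_t\ge1$, so $X_t$ decreases. If the candidate violates (a), then $X$ ends above $e^{\eta z}/z\ge e^L/n$. By Markov's inequality, this has probability at most $ne^{-L}$.

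(b) Fix $(e,s,t)$ and let $\omega_k=\ind\{k\in\mathcal W(e,t)\}\min\{1,z_k/(\Lambda\theta_s)\}$. By Lemma~\ref{lem:senior}, both $\omega_k$ and $\lambda_k$ are $\mathcal H_k$-measurable, while $\xi_k$ is independent of $\mathcal H_k$. Lemma~\ref{lem:chernoff} shows that, with probability at least $1-e^{-L}$,
\[
\sum_k\lambda_k\omega_k\le2\sum_{k\text{ launched}}\omega_k+2L .
\]
Every launched $k\in\mathcal W(e,t)$ has added $z_k/\Lambda$ to $\rho_e$ by the end of round $t$. Hence the sum on the right is at most $\rho_e(t+1)/\theta_s$. If this is less than $2$, the right side is at most $4+2L\le3L$.

By a union bound, the failure probability is at most $(Nn^2L^2+NnL)e^{-L}$. This is at most $1/n$, since $e^{-L/2}\le(2NT)^{-4}$ and $L^2e^{-L/2}\le3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Fix rules that prescribe $u$. After discarding rules with empty scope, we may assume $S\le n$. Work on the event of Lemma~\ref{lem:good}.

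For a type $e$, define its stage $s_e(t)=\min\{s^*,\lfloor\log_2(\rho_e(t)/\rho_0)\rfloor\}$, which is nondecreasing in $t$. The \emph{window} $(e,s)$ is the interval of rounds with $s_e(t)=s_e(t+1)=s$. Each type has at most $L$ windows, and at most $L$ rounds lie in none of them.

Intersect the scope of each rule with each window of its type. Each intersection consists of consecutive occurrences of one value of one feature. By Lemma~\ref{lem:dyadic}, it is a disjoint union of at most $2L$ cells. We obtain at most $2L^2S$ disjoint cells, and they cover all but at most $ML$ rounds. On each such cell $I$ the sequence $u$ equals one arm $a_I$. Put
\[
G_I=\sum_{t\in I}\big(g_t(a_I)-2\bar p_t\big)\le m_I .
\]
The cells with $G_I<16L^2$ contribute at most $32L^4S$ to $\sum_IG_I$. For each remaining cell, let $z_I$ be the level with $z_I\le G_I<2z_I$. Then $(I,a_I,z_I)$ is a candidate, and its trial run retires by Lemma~\ref{lem:good}(a). If $I$ comes from window $(e,s)$, its launch probability is at least $\min\{1,\theta_sz_I\}$.

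If $\theta_sz_I\ge1$, this candidate is launched and retires. The levels of all such cells therefore sum to at most $Z$. This case includes every cell with $s=s^*$.

For a nonempty window $(e,s)$ with $s<s^*$, apply Lemma~\ref{lem:good}(b) at its last round. Its cells with $\theta_sz_I<1$ satisfy
\[
\sum_I\min\{\theta_sz_I,\ z_I^2/\Lambda\}\le3L .
\]
Now sum over the windows of the at most $M$ types of $u$. The cells for which the first term is the minimum have $\sum z_I\le M\sum_s3L/\theta_s\le6LM/\rho_0$. The others have $\sum z_I^2\le3L^2M\Lambda$, so $\sum z_I\le\sqrt{6L^4MS\Lambda}$ by Cauchy--Schwarz. Altogether,
\[
\sum_t\big(g_t(u_t)-2\bar p_t\big)\le ML+32L^4S+2\Big(Z+\frac{6LM}{\rho_0}+\sqrt{6L^4MS\Lambda}\Big).
\]
Insert the values of $\rho_0$ and $\Lambda$, and use $M\le N$, $S\le n$, and the first claim of Lemma~\ref{lem:gain}. This gives
\[
\sum_tg_t(u_t)\le8L^2\Big(\Phi+\frac Z{4L^2}\Big)+CL^5\sqrt{M(S+N)n}.
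\]
Outside the event of Lemma~\ref{lem:good}, the left side is at most $n$ and the right side is nonnegative. So the inequality holds in expectation after adding $1$ to the right side. Divide by $8L^2$ and apply the second claim of Lemma~\ref{lem:gain}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Give each pair $(t,i)$ its own independent random seed. It supplies the random choices of layer $i$ in round $t$. If $i_t=i$, it also supplies the fair coin and the draw from $\pi^{i-1}_t$. Define
\[
R_i=\EE\sum_{t=1}^T\big(r_t(u_t)-\langle\pi^i_t,r_t\rangle\big),\qquad
g^i_t(a)=\tfrac12\big(r_t(a)-\langle\pi^{i-1}_t,r_t\rangle\big).
\]
The index $i_t$ is independent of all the vectors $q^i_t$ and $\pi^i_t$. Given these vectors and $i_t=i$, the arm $a_t$ has law $\pi^i_t$. Hence $\regret(u)=\sum_{i=1}^Hw_iR_i$. Moreover, $\langle q^i_t,g^i_t\rangle=\langle\pi^i_t-\pi^{i-1}_t,r_t\rangle$. With $\mathcal T_i=\{t:i_t=i\}$, the same independence gives
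\begin{align}
\EE\sum_{t\in\mathcal T_i}\langle q^i_t,g^i_t\rangle=w_i(R_{i-1}-R_i),\qquad
\EE\sum_{t\in\mathcal T_i}g^i_t(u_t)=\frac{w_iR_{i-1}}2 .\label{eq:sub}
\end{align}

Fix $i$, and condition on $(i_t)_{t\le T}$ and on all seeds of the layers below $i$. No layer is affected by the seeds of higher layers, so $\mathcal T_i$ and all $\pi^{i-1}_t$ are now fixed. For $t\in\mathcal T_i$, let $Y_t(a)=r_t(a)$ if the coin shows heads, and let $Y_t(a)=-r_t(a')$ with $a'\sim\pi^{i-1}_t$ otherwise. These vectors are independent, have means $g^i_t$, and are independent of the layer's own random choices. So layer $i$ plays an improvement game on the first $n_i$ rounds of $\mathcal T_i$, or on all of them if there are fewer. The restriction of $u$ to these rounds is still $(S,M)$-simple.

By Markov's inequality applied to $e^{|\mathcal T_i|}$, we have $\PP(|\mathcal T_i|>n_i)\le e^{-L}\le1/T$. The rounds beyond the first $n_i$ thus contribute nothing to the first sum in \eqref{eq:sub}, and at most $1$ in expectation to the second. Proposition~\ref{prop:weak} yields
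\[
w_i(R_{i-1}-R_i)\ge\alpha w_iR_{i-1}-\delta_i,\qquad\delta_i=CL^3\sqrt{M(S+N)n_i}.
\]
Set $w_0=w_1/(1+\alpha/2)$ and $\beta=(1-\alpha)(1+\alpha/2)\in(0,1-\alpha/2]$. The last inequality says that $w_iR_i\le\beta w_{i-1}R_{i-1}+\delta_i$. Also $w_0R_0\le T(1+\alpha/2)^{-H}\le Te^{-L/4}\le1$. Unrolling and summing gives
\[
\regret(u)\le\frac2\alpha\Big(1+\sum_{i=1}^H\delta_i\Big).
\]
If $T\le L^4$, then trivially $\regret(u)\le L^2\sqrt T$. Otherwise $\sum_in_i\le2T+H(L+1)\le34T$, so $\sum_i\sqrt{n_i}\le\sqrt{34HT}$. In both cases
\[
\regret(u)\le CL^{13/2}\sqrt{M(S+N)T}.
\]
Undoing the preprocessing costs a factor $O(\kappa)$, which proves the theorem.
\end{proof}

\section{Proofs of Theorems in Section~\ref{sec:lower}}\label{app:lower}

In both proofs we draw the instance and a simple comparator at random. By averaging, a lower bound on the expected regret gives the same bound for some fixed instance.

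\subsection{Proof of Theorem~\ref{thm:lower1}}\label{app:lower1}

\begin{proof}
Let $(b,k)$ be $(S,M)$ or $(M,K)$, whichever has the larger product, and put $\nu=T/b\ge1$. Divide the rounds into $b$ classes of sizes $n_1,\dots,n_b$. For Theorem~\ref{thm:lower1}, the classes are intervals whose lengths differ by at most one. For Corollary~\ref{cor:lump}, take $M=r$ and let the class be the context, drawn uniformly from $[b]$. In both cases $\EE n_i^2\le2\nu\,\EE n_i$, and so $\EE\sum_in_i\ind\{n_i\le4\nu\}\ge T/2$.

Draw independent arms $j_i$ uniformly from $[k]$. In class $i$ the rewards are independent Bernoulli variables, with mean $1/2+\Delta$ for arm $j_i$ and $1/2$ for every other arm. Here $\Delta^2=\min\{1,k/\nu\}/96$. Playing $j_i$ in class $i$ is $(S,M)$-simple, and there are at most $M$ distinct mean vectors.

Condition on the classes and on $j_{i'}$ for $i'\ne i$. Let $N_a$ count the pulls of $a$ in class $i$. Let $\EE_a$ refer to $j_i=a$, and let $\EE_0$ refer to the instance in which all means in class $i$ are $1/2$. The KL divergence from $\mathrm{Ber}(1/2)$ to $\mathrm{Ber}(1/2+\Delta)$ is at most $3\Delta^2$. The chain rule and Pinsker's inequality give
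\[
\EE_aN_a\le\EE_0N_a+n_i\sqrt{3\Delta^2\EE_0N_a/2}.
\]
If $n_i\le4\nu$, the average of the right side over $a\in[k]$ is at most $n_i/k+n_i/4\le3n_i/4$. The regret in class $i$ is then at least $\Delta n_i/4$, and in every case it is nonnegative. The total is at least $\Delta T/8\ge c\min\{T,\sqrt{bkT}\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower2}}

We first treat a single block.

\begin{lemma}\label{lem:block}
Let $D\ge2$, $Q\ge D^2$ and $n\ge16KD^4$. For every randomized algorithm there is a random instance with $n$ rounds, together with a $(2D,2)$-simple comparator, on which the expected regret is at least $c\sqrt{DKn}/\ln(DK)$.
\end{lemma}

\begin{proof}
Set $\varepsilon=2^{-12}$, $\ell=\ln(44DK)$, and
\[
m=\Big\lceil\frac n{16D(K-1)}\Big\rceil,\qquad
k_0=\Big\lceil\frac{4\ell m}{\varepsilon^2D^2}\Big\rceil,\qquad
\Delta^2=\frac\varepsilon{8\ell k_0}.
\]
Then $D^3\le m\le n/(4DK)$, $\ln(en/m)\le\ell$ and $\Delta\le1/4$. Also $\Delta n/D\ge c\sqrt{DKn}/\ell$, so it suffices to force regret $c\Delta n/D$.

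\emph{Step 1: the instances.} All $x_{t,d}$ are independent and uniform on $[D^2]$. Arm $1$ always pays $(1+\Delta)/2$. Under the reference law $\PP_0$, all other rewards are independent $\mathrm{Ber}(1/2)$ variables.

For $j\ge2$ and $d\in[D]$, the law $\PP_{j,d}$ differs from $\PP_0$ as follows. Draw independent $\sigma(v)$ for $v\in[D^2]$, equal to $+1$ and to $-1$ with probability $1/(2D)$ each, and equal to $0$ otherwise. Arm $j$ then pays $\mathrm{Ber}(1/2+\Delta\sigma(x_{t,d}))$. Let $\PP$ be the uniform mixture of the laws $\PP_{j,d}$.

Let $N_j$ count the pulls of arm $j$, and let $E_j=\{N_j<m\}$. If $\sum_{j\ge2}\EE_0N_j>\varepsilon n/(16D)$, the regret against arm $1$ under $\PP_0$ exceeds $\varepsilon\Delta n/(32D)$, and we are done. Otherwise Markov's inequality gives
\begin{align}
\frac1{K-1}\sum_{j\ge2}\PP_0(E_j)\ge1-\varepsilon.\label{eq:few}
\end{align}

\emph{Step 2: pulls cannot be concentrated in many features.} For a set $A$ of $m$ rounds and a set $\mathcal V\subseteq[D]\times[D^2]$, let
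\[
X(A,\mathcal V)=\sum_{t\in A}\sum_{d=1}^D\ind\{(d,x_{t,d})\in\mathcal V\}-\frac{2m|\mathcal V|}{D^2}.
\]
The indicators are independent with total mean $m|\mathcal V|/D^2$, so $\EE e^{X(A,\mathcal V)}\le1$. There are $\binom nm2^{D^3}$ pairs $(A,\mathcal V)$. Jensen's inequality therefore gives $\EE\max X\le m\ell+D^3\le2m\ell$. The maximum is nonnegative, because $\mathcal V$ may be empty.

Fix $j$. Let $N_{d,v}$ count the pulls of $j$ in rounds with $x_{t,d}=v$. Call $(d,v)$ \emph{heavy} if $N_{d,v}>k_0$, and let $h_d$ be the number of heavy pairs with feature $d$. On $E_j$, choose $A$ to contain all pulls of $j$, and let $\mathcal V$ be the set of heavy pairs. This shows that $\max X\ge(k_0-2m/D^2)\sum_dh_d$. Since $k_0-2m/D^2\ge2\ell m/(\varepsilon^2D^2)$, we get $\EE_0[\ind_{E_j}\sum_dh_d]\le\varepsilon^2D^2$. Hence
\begin{align}
\frac1D\sum_{d=1}^D\PP_0\big(E_j\cap\{h_d>\varepsilon D\}\big)\le\varepsilon.\label{eq:heavy}
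\end{align}

\emph{Step 3: change of measure.} Fix $(j,d)$. Without changing the law of the interaction, let the $i$-th pull of $j$ in a round with $x_{t,d}=v$ return $(1+\chi_{v,i})/2$. Given $\sigma$, the signs $\chi_{v,i}$ are independent with means $2\Delta\sigma(v)$. Under $\PP_0$ they are uniform. Define
\[
F_v(k)=\frac12\prod_{i\le k}(1+2\Delta\chi_{v,i})+\frac12\prod_{i\le k}(1-2\Delta\chi_{v,i}).
\]
Augment the transcript with the first $k_0$ signs of every value $v$. The likelihood ratio of $\PP_{j,d}$ to $\PP_0$ on the augmented transcript is $\Gamma$, and on the added signs alone it is $\Gamma_0$, where
\[
\Gamma=\prod_v\Big(1-\frac1D+\frac{F_v(\max\{N_{d,v},k_0\})}D\Big),\qquad
\Gamma_0=\prod_v\Big(1-\frac1D+\frac{F_v(k_0)}D\Big).
\]
Under $\PP_0$, the variables $F_v(k_0)$ are independent with mean $1$, and
\[
\EE_0F_v(k_0)^2=\frac{(1+4\Delta^2)^{k_0}+(1-4\Delta^2)^{k_0}}2\le\cosh(4\Delta^2k_0)\le1+\frac{\varepsilon^2}4 .
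\]
Thus $\EE_0\Gamma_0^2\le(1+\varepsilon^2/(4D^2))^{D^2}\le1+\varepsilon^2$, and so $\EE_0|\Gamma_0-1|\le\varepsilon$. Moreover, $F_v(k_0)\le\exp(2\Delta|\sum_{i\le k_0}\chi_{v,i}|)$. Hoeffding's inequality gives
\[
\PP_0\Big(\max_vF_v(k_0)>2\Big)\le2D^2\exp\Big(-\frac{(\ln2)^2\ell}\varepsilon\Big)\le\varepsilon .
\]

Let $B=E_j\cap\{h_d\le\varepsilon D\}\cap\{\max_vF_v(k_0)\le2\}$. The factors of $\Gamma$ and $\Gamma_0$ differ only at heavy values. On $B$, each such factor is at least $1-1/D$ in $\Gamma$ and at most $1+1/D$ in $\Gamma_0$. Consequently $\Gamma\ge(1-2/D)^{h_d}\Gamma_0\ge(1-2\varepsilon)\Gamma_0$ on $B$, and
\[
\PP_{j,d}(E_j)\ge(1-2\varepsilon)\EE_0[\Gamma_0\ind_B]\ge\PP_0(B)-3\varepsilon .
\]
Average over $(j,d)$ and use \eqref{eq:few} and \eqref{eq:heavy}. Under $\PP$, the hidden arm is pulled at least $m$ times with probability at most $6\varepsilon\le1/256$.

\emph{Step 4: the regret under $\PP$.} Call $v$ good if $\sigma(v)=1$. The number $G$ of good values has mean $D/2$ and variance at most $D/2$. Let the comparator play $j$ when $x_{t,d}$ is one of the first $\min\{G,D-1\}$ good values, and arm $1$ otherwise. This takes at most $2D-1$ rules, of two types. Since
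\[
\EE\min\{G,D-1\}\ge\EE\min\{G,D/2\}\ge\frac D2-\frac12\sqrt{\frac D2}\ge\frac D4,
\]
its expected advantage over arm $1$ is at least $\frac D4\cdot\frac n{D^2}\cdot\frac\Delta2=\frac{\Delta n}{8D}$.

Let $n_+$ be the number of rounds in which $x_{t,d}$ is good. Then $\EE n_+^2\le n^2\EE G^2/D^4+n/(2D)\le n^2/D^2$. The learner's mean reward exceeds that of arm $1$ only when it pulls $j$ in such a round, and then by $\Delta/2$. By Step 3 and Cauchy--Schwarz, its expected advantage is at most
\[
\frac\Delta2\Big(m-1+\EE\big[n_+\ind\{N_j\ge m\}\big]\Big)\le\frac\Delta2\Big(\frac n{16D}+\frac n{16D}\Big)=\frac{\Delta n}{16D}.
\]
The expected regret is therefore at least $\Delta n/(16D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower2}]
If $D_0=1$, apply Theorem~\ref{thm:lower1} with $S$ reduced to $M$. Otherwise make all but $D_0$ features constant. Use $b=\lfloor M/2\rfloor\ge M/3$ blocks of $n=\lfloor T/b\rfloor\ge T/M$ rounds each. Leftover rounds have zero rewards and are covered by extending the rules of the last block.

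Choose the laws of the blocks one at a time, and draw the blocks independently. Once the laws of the earlier blocks are fixed, the learner acts in the next block as a randomized algorithm for that block alone. So Lemma~\ref{lem:block} supplies the next law. The combined comparator has at most $2D_0b\le S$ rules and at most $2b\le M$ types. Its expected regret is at least $cb\sqrt{D_0Kn}/\ln(D_0K)$, as required.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:dyadic}
Every finite interval of positive integers is a disjoint union of intervals $[i2^h,(i+1)2^h-1]$ with $i\ge1$, at most two of each length.
\end{lemma}

\begin{proof}
Take the maximal intervals of this form that it contains. If three had the same length, the parent of the middle one would also be contained in it, contradicting maximality.
\end{proof}

\begin{lemma}\label{lem:chernoff}
Let $(\mathcal H_k)$ be a finite filtration, and let $\lambda_k,\omega_k\in[0,1]$ be $\mathcal H_k$-measurable. Let $c_k\in\{0,1\}$ be $\mathcal H_{k+1}$-measurable with $\EE[c_k\mid\mathcal H_k]=\lambda_k$. For every $L>0$, with probability at least $1-e^{-L}$,
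\[
\sum_k\lambda_k\omega_k\le2\sum_kc_k\omega_k+2L .
\]
\end{lemma}

\begin{proof}
Since $1-e^{-\omega}\ge\omega/2$ on $[0,1]$, we have $\EE[e^{-c_k\omega_k}\mid\mathcal H_k]\le e^{-\lambda_k\omega_k/2}$. So $\exp\big(\sum_k(\lambda_k/2-c_k)\omega_k\big)$ has mean at most $1$. Apply Markov's inequality.
\end{proof}

\begin{lemma}[\citealp{auer2002}, Theorem 7.1]\label{lem:exp4}
Given $P$ experts, one of which always advises the uniform distribution, suitably tuned Exp4 has expected regret at most $2\sqrt{(e-1)KT\ln P}$ against each of them.
\end{lemma}

There are at most $DKQ^2T^2$ rules. Taking one expert for each list of at most $S$ rules gives $\mathcal R^*\le C\sqrt{SKT\ln(2DKQT)}$.

\begin{thebibliography}{99}\small

\bibitem[Abernethy et~al.(2007)]{abernethy2007}
J.~Abernethy, P.~Bartlett and A.~Rakhlin. Multitask learning with expert advice. \emph{COLT}, 2007.

\bibitem[Auer et~al.(2002)]{auer2002}
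P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Awerbuch et~al.(1993)]{awerbuch1993}
B.~Awerbuch, Y.~Azar and S.~Plotkin. Throughput-competitive on-line routing. \emph{FOCS}, 1993.

\bibitem[Azizi et~al.(2022)]{azizi2022}
M.~Azizi, T.~Duong, Y.~Abbasi-Yadkori, A.~Gy\"orgy, C.~Vernade and M.~Ghavamzadeh. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001, 2022.

\bibitem[Beygelzimer et~al.(2015)]{beygelzimer2015}
A.~Beygelzimer, E.~Hazan, S.~Kale and H.~Luo. Online gradient boosting. \emph{NeurIPS}, 2015.

\bibitem[Bousquet and Warmuth(2002)]{bousquet2002}
O.~Bousquet and M.~Warmuth. Tracking a small set of experts by mixing past posteriors. \emph{JMLR}, 3:363--396, 2002.

\bibitem[Cesa-Bianchi et~al.(2007)]{cesa2007}
N.~Cesa-Bianchi, Y.~Mansour and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66:321--352, 2007.

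\bibitem[Daniely et~al.(2015)]{daniely2015}
A.~Daniely, A.~Gonen and S.~Shalev-Shwartz. Strongly adaptive online learning. \emph{ICML}, 2015.

\bibitem[de~Heide et~al.(2021)]{deheide2021}
R.~de~Heide, J.~Cheshire, P.~M\'enard and A.~Carpentier. Bandits with many optimal arms. \emph{NeurIPS}, 2021.

\bibitem[Degenne and Koolen(2019)]{degenne2019}
R.~Degenne and W.~Koolen. Pure exploration with multiple correct answers. \emph{NeurIPS}, 2019.

\bibitem[Herbster et~al.(2020)]{herbster2020}
M.~Herbster, S.~Pasteris and L.~Tse. Online multitask learning with long-term memory. \emph{NeurIPS}, 2020.

\bibitem[Herbster et~al.(2021)]{herbster2021}
M.~Herbster, S.~Pasteris, F.~Vitale and M.~Pontil. A gang of adversarial bandits. \emph{NeurIPS}, 2021.

\bibitem[Ingster(1997)]{ingster1997}
Y.~Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Mathematical Methods of Statistics}, 6:47--69, 1997.

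\bibitem[Ji et~al.(2026)]{ji2026}
K.~Ji, Q.~Di, Q.~Zhao, H.~Zhao and Q.~Gu. Bandits with multiple optimal arms: Minimax regret and non-adaptivity. arXiv:2609.38659, 2026.

\bibitem[Lee et~al.(2023)]{lee2023}
C.-W.~Lee, Q.~Liu, Y.~Abbasi-Yadkori, C.~Jin, T.~Lattimore and C.~Szepesv\'ari. Context-lumpable stochastic bandits. \emph{NeurIPS}, 2023.

\bibitem[Maillard and Mannor(2014)]{maillard2014}
O.-A.~Maillard and S.~Mannor. Latent bandits. \emph{ICML}, 2014.

\bibitem[Pal et~al.(2023)]{pal2023}
S.~Pal, A.~Suggala, K.~Shanmugam and P.~Jain. Optimal algorithms for latent bandits with cluster structure. \emph{AISTATS}, 2023.

\bibitem[Peng and Zhang(2023)]{peng2023}
B.~Peng and F.~Zhang. Online prediction in sub-linear space. \emph{SODA}, 2023.

\bibitem[Qian and Wei(2026)]{qian2026}
J.~Qian and C.-Y.~Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.

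\bibitem[Zhang(2026)]{zhang2026}
M.~Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

\bibitem[Zheng et~al.(2019)]{zheng2019}
K.~Zheng, H.~Luo, I.~Diakonikolas and L.~Wang. Equipping experts/bandits with long-term memory. \emph{NeurIPS}, 2019.

\bibitem[Zhu and Nowak(2020)]{zhu2020}
Y.~Zhu and R.~Nowak. On regret with multiple best arms. \emph{NeurIPS}, 2020.

\end{thebibliography}

\end{document}
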